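\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{myex}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\title{\bf Closed-Loop Solvability of Stochastic Linear-Quadratic Problems with Poisson Jumps and Bounded Random Coefficients: When the Riccati Equation Suffices and What Replaces It}
\author{Claude}
\date{Autonomous unpublished manuscript}

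\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the homogeneous stochastic linear-quadratic problem on a finite horizon, with Poisson jumps of finite intensity, bounded random coefficients and bounded indefinite weights. No convexity is assumed. We show that an optimal feedback may exist although the Riccati equation has no solution. The optimal feedback gains are characterized instead by a relaxed Riccati equation on the random reachable subspace, containing a nonnegative measure which must annihilate the closed-loop flow. For gains of essentially bounded energy, we determine exactly the state equations for which the usual Riccati criterion holds for all weights: no gain may make the jump matrix singular with positive intensity. Finally, real solvability of any rational polynomial system reduces to closed-loop solvability. Deciding the latter is therefore NP-hard, even when the state coefficients are constant and the value is zero.

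\vspace{2mm}

\noindent{\bf Keywords:}\quad stochastic linear-quadratic optimal control, Poisson random measure, random coefficients, backward stochastic Riccati equation with jumps, closed-loop solvability, singular flow

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 49N10, 60H10, 93B52, 93E20

\section{Introduction}

A central task in {\it stochastic linear-quadratic} (SLQ) control is to obtain an optimal feedback from a Riccati equation. The theory began with Wonham \cite{Wonham} and, for random coefficients, Bismut \cite{Bismut}. Chen et al. \cite{CLZ} showed that the control weight may be indefinite. The Riccati equation with random coefficients was solved by Tang \cite{Tang2003,Tang2015} for definite weights, and by Sun et al. \cite{SXY} for uniformly convex costs.

For {\it SLQ problems with Poisson jumps} (SLQP problems) and random coefficients, the relevant equation is the {\it backward stochastic Riccati equation with jumps} (BSREJ). Special cases were treated by Meng \cite{Meng} and Li et al. \cite{LWY}. Zhang et al. \cite{ZDM} solved the definite case, and Ding et al. \cite{DWXZ} recently treated uniformly convex costs.

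Closed-loop solvability, introduced by Sun and Yong \cite{SY}, asks for one feedback that is optimal for all initial states. For deterministic coefficients it is equivalent to regular solvability of the Riccati equation, with no convexity hypothesis \cite{SY,SLY}. L\"u et al. \cite{LWZ} obtained an equivalence of this kind for random coefficients without jumps. Li and Shi \cite{LS} obtained it for deterministic coefficients with jumps. They pointed out that the closed-loop jump matrix $I+F+G\Theta$ need not be invertible, and they avoided the difficulty by working with the mean of the state. The case with both jumps and random coefficients is left open in \cite{LS} and again in \cite{DWXZ}.

We show that in this case the singular jump matrices change the answer. We assume a finite horizon, a finite jump intensity, and homogeneous data with bounded coefficients and weights. The results are the following.

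(1) The Riccati criterion is false in general, even if only the terminal weight is random (Example \ref{ex1}). The correct object is a relaxed Riccati equation on the reachable subspace. It is solvable exactly when the value is finite, and it also characterizes convexity (Theorem \ref{finite}). A gain is optimal exactly when its flow satisfies a complementarity condition, together with a continuity and integrability condition (Theorem \ref{main}).

(2) Fix the state equation and consider gains of essentially bounded energy. The usual Riccati criterion holds for all weights if and only if, almost everywhere in time and chance, $I+F(e)+G(e)\theta$ is invertible for every matrix $\theta$ and almost every mark $e$ (Theorem \ref{sharp}). This condition holds, for example, when the jumps are linear in a mark with a density. It fails whenever the control acts on a mark of positive mass.

(3) In \cite{SLY,LS} the optimal gains form an affine set. With a random terminal weight, the optimal values of the jump gain can form a copy of any real algebraic set defined over $\mathbb{Q}$, while the value process vanishes before the terminal time (Theorem \ref{universal}). Thus closed-loop solvability cannot be read from the value process, and deciding it is NP-hard.

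Several tools come from earlier work. The value process is built by the martingale method of El Karoui \cite{EK}, as in \cite{Tang2015,ZDM,SXY}, together with the perturbation of \cite{SLY}. Riccati inequalities with solutions of bounded variation go back to deterministic singular control; see Molinari \cite{Molinari} and Clements and Anderson \cite{CA}. A compensating measure appears in the recent work of Zhang et al. \cite{ZYM} on degenerate SLQ problems. Riccati equations required only on a subspace are known for discrete symplectic systems \cite{HR}. The determinantal equations behind (3) are of the type met in pole placement by static output feedback, which Fu \cite{Fu} proved to be NP-hard.

Section 2 formulates the problem and introduces the reachable subspaces and the relaxed equation. Section 3 states and proves the results. Section 4 discusses their scope.

\section{Problem formulation and preliminaries}

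Fix $T>0$. Let $\mathbb{S}^n$ be the space of symmetric $n\times n$ matrices. The range and pseudo-inverse of a matrix $M$ are $\cR(M)$ and $M^\dagger$. Coordinate vectors are denoted by $\mathbf{c}_i$, and $c$ is a positive constant which may change from line to line.

The filtration $\mathbb{F}=\{\cF_s\}$ on $(\Omega,\cF,\mathbb{P})$ is the augmented filtration of a one-dimensional Brownian motion $W$ and an independent Poisson random measure $N$. The marks lie in a Borel set $\bE\subset\R^l$, the compensator is $\pi(de)ds$, and $\lambda:=\pi(\bE)<\infty$. We write $\tilde N$ for the compensated measure, $T_1<T_2<\cdots$ for the jump times, $e_j$ for the marks, and $T_0=0$. The martingale representation theorem \cite[Theorem III.4.34]{JS} has two consequences.
\begin{itemize}
\item[(F1)] Every special semimartingale has a unique decomposition $d\cA+\Lambda dW+\int_\bE\Gamma(e)N(deds)$. Here $\cA$ is predictable of finite variation, $\Lambda,\Gamma$ are predictable, and $\int_0^T(|\Lambda|^2+\int_\bE|\Gamma|d\pi)ds<\infty$ a.s.
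\item[(F2)] For every optional process $O$ there is a predictable $O^+(s,e)$ with $O(T_j)=O^+(T_j,e_j)$ for all $j\geqslant1$.
\end{itemize}
For (F2), represent the compensated process of $\xi1_{[T_j,\infty)}$, where $\xi$ is bounded and $\cF_{T_j}$-measurable.

For a stopping time $\tau\leqslant T$, let $\cU[\tau,T]$ be the Hilbert space of $\R^m$-valued predictable processes on $(\tau,T]$ with $\E\int_\tau^T|u|^2ds<\infty$. Given $u\in\cU[\tau,T]$ and $\xi\in L^2_{\cF_\tau}(\Omega;\R^n)$, the state solves
\begin{equation}\label{state}\left\{
\begin{aligned}
dX&=(AX+Bu)ds+(CX+Du)dW+\int_\bE\big[F(e)X_-+G(e)u\big]\tilde N(deds),\\
X(\tau)&=\xi.
\end{aligned}\right.
\end{equation}
With $\ell=\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle$, the conditional cost and value are
\begin{equation*}
J_\tau(\xi;u)=\E\Big[\int_\tau^T\ell\,ds+\langle HX(T),X(T)\rangle\,\Big|\,\cF_\tau\Big],\qquad
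V_\tau(\xi)=\mathop{\rm ess\,inf}_{u\in\cU[\tau,T]}J_\tau(\xi;u).
\end{equation*}
Our assumptions are as follows.

\textbf{(H1)} The coefficients $A,B,C,D,F,G$ are bounded and predictable, and $\pi(\bE)<\infty$.

\textbf{(H2)} The weights $Q,S,R$ are bounded and predictable, $H$ is bounded and $\cF_T$-measurable, and $Q,R,H$ are symmetric.

The usual estimate
$$\E\Big[\sup_{s\geqslant\tau}|X(s)|^2\,\Big|\,\cF_\tau\Big]\leqslant c|\xi|^2+c\,\E\Big[\int_\tau^T|u|^2ds\,\Big|\,\cF_\tau\Big]$$
shows that the pathwise cost depends continuously, in $L^1$, on $(\xi,u)$.

\textbf{Problem (SLQP).} Given $(t,x)\in[0,T)\times\R^n$, minimize $J(t,x;u):=\E J_t(x;u)$ over $u\in\cU[t,T]$.

A minimizer is an {\it open-loop optimal control}. A {\it gain} on $[t,T]$ is a predictable $\R^{m\times n}$-valued process $\Theta$ with $\int_t^T|\Theta|^2ds<\infty$ a.s. Its {\it flow} $\Phi$ solves
\begin{equation}\label{flow}
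d\Phi=(A+B\Theta)\Phi ds+(C+D\Theta)\Phi dW+\int_\bE\big[F(e)+G(e)\Theta\big]\Phi_-\tilde N(deds),\qquad\Phi(t)=I.
\end{equation}
Between jumps, $\Phi$ is multiplied by invertible matrices. At $T_j$ it is multiplied by $(I+F+G\Theta)(T_j,e_j)$. Hence $\Phi$ is invertible before the first singular jump matrix occurs, and singular from then on.

Let $\cQ[t,T]$ be the set of gains for which $\Theta\Phi_-x\in\cU[t,T]$ for all $x$. Let $\cQ_b[t,T]$ be the set of gains of {\it essentially bounded energy}, that is, $\|\Theta\|^2:=\mathop{\rm ess\,sup}\int_t^T|\Theta|^2ds<\infty$. For $\Theta\in\cQ_b[t,T]$ and $u=\Theta X_-$,
\begin{equation}\label{est}
\E\Big[\sup_{r\geqslant s}|X(r)|^2\,\Big|\,\cF_s\Big]\leqslant c\exp\big(c\|\Theta\|^2\big)|X(s)|^2,\qquad s\in[t,T],
\end{equation}
with $c$ independent of $\Theta$. To see this, cut $[s,T]$ by stopping times into at most $c(1+\|\Theta\|^2)$ pieces on which $\int(1+|\Theta|^2)dr$ is small, and use Doob's inequality on each piece. In particular, $\cQ_b[t,T]\subset\cQ[t,T]$.

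\begin{mydef}\label{defcl}
A gain $\Theta\in\cQ[t,T]$ is optimal on $[t,T]$ if $\Theta\Phi_-x$ minimizes $J(t,x;\cdot)$ for every $x\in\R^n$. If such a gain exists, Problem (SLQP) is closed-loop solvable on $[t,T]$.
\end{mydef}

Nonhomogeneous terms as in \cite{LS} do not affect the question of the gain. Indeed, take a strategy $u=\Theta X_-+v$ with $\Theta\in\cQ_b[0,T]$ and $v\in\cU[0,T]$. The derivative of the cost in $u$, evaluated at the outcome, is affine in $x$, and its linear part belongs to the homogeneous problem. The convexity condition is the same for both problems. So $(\Theta,v)$ is optimal if and only if $\Theta$ is optimal in the above sense and the outcome for $x=0$ is open-loop optimal; compare \cite[Theorem 3.1]{LS}.

\vspace{2mm}

We next describe the states that can be reached. Fix a subspace $\cV_0\subset\R^n$. A {\it trajectory} is a pair $(X,u)$ solving (\ref{state}) with $\tau=0$ and $X(0)\in\cV_0$. Put $\hat A=A-\int_\bE Fd\pi$ and $\hat B=B-\int_\bE Gd\pi$. Let $\Psi$ be the continuous invertible solution of $d\Psi=\hat A\Psi ds+C\Psi dW$, $\Psi(0)=I$. Between jumps, It\^o's formula gives
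\begin{equation}\label{frame}
d(\Psi^{-1}X)=\beta u\,ds+\delta u\,dW,\qquad\beta:=\Psi^{-1}(\hat B-CD),\quad\delta:=\Psi^{-1}D.
\end{equation}
Define the {\it reachable subspaces} by $\cV(0)=\cV_0$ and
\begin{equation}\label{reach}\left\{
\begin{aligned}
&\cV(s-)=\Psi(s)\Big[\Psi(T_j)^{-1}\cV(T_j)+\cR\Big(\int_{T_j}^s(\beta\beta^\top+\delta\delta^\top)dr\Big)\Big],&&T_j<s\leqslant T_{j+1},\\
&\cV(s)=\cV(s-),&&T_j<s<T_{j+1},\\
&\cV(T_j)=\big(I+F(T_j,e_j)\big)\cV(T_j-)+\cR\big(G(T_j,e_j)\big),&&j\geqslant1.
\end{aligned}\right.
\end{equation}
Let $\Pi(s)$ and $\Pi_-(s)$ be the orthogonal projections onto $\cV(s)$ and $\cV(s-)$. They are optional and predictable, respectively.

The subspace in square brackets is nondecreasing and left-continuous in $s$, so it changes at most $n$ times between two jumps. List the jump times and these times of change as stopping times $0=\rho_0<\rho_1<\cdots$, and set $\rho_k=T$ once the list in $[0,T)$ is exhausted. Almost surely, $\rho_k=T$ for large $k$. On $\{\rho_k<T\}$ we have
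\begin{equation*}
\cV(s-)=\Psi(s)\cZ_k\quad\mbox{for }\rho_k<s\leqslant\rho_{k+1},\qquad\Psi(\rho_k)^{-1}\cV(\rho_k)\subset\cZ_k.
\end{equation*}
The subspace $\cZ_k$ is $\cF_{\rho_k}$-measurable, because $\mathbb{F}$ is right-continuous.

\begin{mypro}\label{span}
Let (H1) hold. Every trajectory satisfies $X(s)\in\cV(s)$ for all $s$, a.s. Moreover, there are countably many trajectories $X_i$ such that, a.s., the vectors $X_i(s)$ span $\cV(s)$ for all $s$.
\end{mypro}

\textit{Proof.} For a.e. $s\in(\rho_k,\rho_{k+1})$, the columns of $\beta$ and $\delta$ lie in $\cZ_k$. Projecting (\ref{frame}) onto $\cZ_k^\perp$ shows that $\Psi^{-1}X$ stays in $\cZ_k$ on this interval. The last line of (\ref{reach}) covers the jumps, and the first claim follows by induction.

For the second claim, take the uncontrolled trajectories from a basis of $\cV_0$. Add those with $x=0$ and $u=\mathbf{c}_i1_{(\rho_k,b]}$, where $b$ is rational or $b=\rho_{k+1}$. Assign $b=0$ to the uncontrolled ones. Let $\cV'(s)\subset\cV(s)$ be spanned by the members of this family with $b\leqslant s$. We prove $\cV'=\cV$ by induction, so suppose that $\cV'(\rho_k)=\cV(\rho_k)$.

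On $[\rho_k,\rho_{k+1})$ the subspace $\Psi^{-1}\cV'$ is nondecreasing. Thus it equals an $\cF_{\rho_k}$-measurable subspace $\cZ'$ on some interval $(\rho_k,\rho')$, where $\rho'>\rho_k$ is a stopping time. The columns of $\int_{\rho_k}^b(\beta dr+\delta dW)$ lie in $\cZ'$ for rational $b$ in this interval, hence for all such $b$. Their projections onto $(\cZ')^\perp$ therefore have zero drift and zero quadratic variation. So the columns of $\beta,\delta$ lie in $\cZ'$ a.e. on $(\rho_k,\rho')$, and (\ref{reach}) gives $\cZ'=\cZ_k$.

It follows that $\cV'=\cV$ on $(\rho_k,\rho_{k+1})$, and also at $\rho_{k+1}$ if no jump occurs there. If a jump occurs, the trajectories with $b<\rho_{k+1}$ span $(I+F)\cV(\rho_{k+1}-)$ after it, and those with $b=\rho_{k+1}$ add $\cR(G)$. $\qquad\Box$

\vspace{2mm}

For an $\mathbb{S}^n$-valued triple $(P,\Lambda,\Gamma)$, write $P^+(e)=P_-+\Gamma(e)$ and $\hat F(e)=(I+F(e))\Pi_-$. Set
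\begin{equation*}\left\{
\begin{aligned}
\cM&=\Pi_-\big(\hat A^\top P+P\hat A+C^\top PC+\Lambda C+C^\top\Lambda+Q-\lambda P\big)\Pi_-+\int_\bE\hat F^\top P^+\hat F\,d\pi,\\
\cL&=\big(\hat B^\top P+D^\top PC+D^\top\Lambda+S\big)\Pi_-+\int_\bE G^\top P^+\hat F\,d\pi,\\
\cN&=R+D^\top PD+\int_\bE G^\top P^+G\,d\pi,
\end{aligned}\right.
\end{equation*}
where $P$ is evaluated at $s-$. The {\it relaxed Riccati equation} is
\begin{equation}\label{Ric}\left\{
\begin{aligned}
&dP=d\cA+\Lambda dW+\int_\bE\Gamma(e)N(deds),\\
&\Pi_-\,d\cA\,\Pi_-=-\big(\cM-\cL^\top\cN^\dagger\cL\big)ds+dK,\\
&\cN\geqslant0,\qquad\cR(\cL)\subset\cR(\cN),\qquad dK\geqslant0.
\end{aligned}\right.
\end{equation}
Here $d\cA$ and $dK$ are predictable $\mathbb{S}^n$-valued measures. If $\Pi_-$ is replaced by $I$ and $K=0$, this is the BSREJ, written with $N$ in place of $\tilde N$. If also the data are deterministic and $\Lambda=\Gamma=0$, it is the equation of \cite{LS}.

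\begin{mydef}
A regular solution of the BSREJ is a bounded semimartingale $P$ with $P(T)=H$ which satisfies (\ref{Ric}) on $[0,T]$ with $I$ in place of $\Pi_-$ and $K=0$, and for which $\cN^\dagger\cL\in\cQ_b[0,T]$.
\end{mydef}

Relaxed solutions must be allowed to tend to $-\infty$ as $s\downarrow\rho_k$; see Example \ref{ex2}. Put $\sigma_{k,j}=(\rho_k+1/j)\wedge\rho_{k+1}$ and call $(\sigma_{k,j},\rho_{k+1}]$ an {\it inner interval}. The inner intervals cover $(0,T]$.

\begin{mydef}\label{defrel}
A relaxed solution on $\cV$ is an optional $\mathbb{S}^n$-valued process $P$, with $P\leqslant cI$ for some constant $c$, which has the following properties.

(R1) On each inner interval, (\ref{Ric}) holds with predictable $\Lambda,\Gamma$. Almost surely on that interval, $\cA$ and $K$ have finite variation, $\Lambda$ is square integrable, and $(\hat F,G)^\top P^+(\hat F,G)$ is $\pi(de)ds$-integrable.

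(R2) Almost surely on $\{\rho_k<T\}$, for every $z\in\Psi(\rho_k)^{-1}\cV(\rho_k)$, the function $\langle P\Psi z,\Psi z\rangle$ is right-continuous at $\rho_k$.

(R3) $\Pi(T)\big(P(T)-H\big)\Pi(T)=0$.
\end{mydef}

Given $P$ and a trajectory, we always write
\begin{equation}\label{Y}
Y(s)=\langle P(s)X(s),X(s)\rangle+\int_0^s\ell\,dr.
\end{equation}

\begin{mypro}\label{square}
Let (H1)--(H2) hold and let $P$ be a relaxed solution. For every trajectory, on every inner interval,
\begin{equation}\label{sq}
dY=\langle\cN\hat u,\hat u\rangle ds+\langle dK\,X_-,X_-\rangle+dM,\qquad\hat u:=u+\cN^\dagger\cL X_-,
\end{equation}
where $M$ is a local martingale. If instead $P$ is a regular solution of the BSREJ, then for all $t,x,u$,
\begin{equation}\label{ver}
J(t,x;u)=\E\langle P(t)x,x\rangle+\E\int_t^T\langle\cN\hat u,\hat u\rangle ds.
\end{equation}
\end{mypro}

\textit{Proof.} At a mark $e$, the process $Y$ jumps by
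$$\gamma(e)=\big\langle P^+(\hat FX_-+Gu),\hat FX_-+Gu\big\rangle-\langle P_-X_-,X_-\rangle.$$
Suppose that $\gamma$ is a.s. $\pi(de)ds$-integrable on the interval. Then these jumps can be compensated. It\^o's formula, using only the first line of (\ref{Ric}) and $X_-=\Pi_-X_-$, gives
\begin{equation}\label{ito}
dY=\Big\langle d\mathbb{M}\binom{X_-}{u},\binom{X_-}{u}\Big\rangle+dM,\qquad
d\mathbb{M}:=\begin{pmatrix}\Pi_-d\cA\,\Pi_-+\cM ds&\cL^\top ds\\ \cL ds&\cN ds\end{pmatrix}.
\end{equation}
Completing the square gives (\ref{sq}).

It remains to check the integrability of $\gamma$. Since $P\leqslant cI$ at the jump times, $Z:=cI-P^+\geqslant0$ a.e. The matrix
$$\int_\bE G^\top ZG\,d\pi=c\int_\bE G^\top G\,d\pi+R+D^\top PD-\cN$$
is nonnegative and bounded above. Also
$$\big\langle Z(\hat FX_-+Gu),\hat FX_-+Gu\big\rangle\leqslant2\langle Z\hat FX_-,\hat FX_-\rangle+2\langle ZGu,Gu\rangle.$$
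The first term is integrable by (R1), and the second because $u$ is square integrable.

For a regular solution, the same calculation holds on $[t,T]$ with $K=0$, and $\sup|Y|$ is integrable. Localization gives (\ref{ver}). $\qquad\Box$

\section{Main results}

By (\ref{ver}), a regular solution yields the gain $-\cN^\dagger\cL$, which is optimal on every $[t,T]$. We begin by showing that an optimal gain on $[0,T]$ need not yield a solution.

\begin{myex}\label{ex1}
Let $n=1$, $m=2$, and let $N$ be a Poisson process of rate one. Consider
$$dX=u_1ds+u_2dN,\qquad J(0,x;u)=\E\big[1_{\{T_1\leqslant T\}}X(T)^2\big].$$
The constant gain $(0,-1)^\top$ sends the state to zero at the first jump. It has zero cost and is optimal. On the other hand, $\cN={\rm diag}(0,P^+)$ and $\cL=(P,P^+)^\top$, so the range condition forces $P=0$ a.e. If $K=0$, then $P$ is a.s. continuous at $T$. This contradicts $P(T)=1_{\{T_1\leqslant T\}}$. Thus the BSREJ, with its range condition, has no solution.
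\end{myex}

The next two propositions relate relaxed solutions to the value.

\begin{mypro}\label{lower}
Let (H1)--(H2) hold and let $P$ be a relaxed solution on $\cV$. For every trajectory and every stopping time $\tau\leqslant T$,
$$\langle P(\tau)X(\tau),X(\tau)\rangle\leqslant V_\tau(X(\tau)),\quad a.s.$$
\end{mypro}

\textit{Proof.} Since the control after $\tau$ is arbitrary, by (R3) it suffices to prove $Y(\tau)\leqslant\E[Y(T)|\cF_\tau]$. Replace $u$ by zero on $(\tau,T]\cap\bigcup_k(\rho_k,\rho_k+\varepsilon]$. This does not change $Y(\tau)$, and the change in $Y(T)$ tends to zero in $L^1$ as $\varepsilon\downarrow0$. So we may assume that $u$ vanishes on this set.

The process $Y$ is bounded above by the integrable variable $c\sup|X|^2+\int_0^T|\ell|ds$. Hence the conditional expectations below are defined, and Fatou's lemma applies to upper limits. Put $\tau_k=\tau\vee\rho_k$ and $\tau_{k,j}=\tau\vee\sigma_{k,j}$. The first two terms on the right of (\ref{sq}) are nonnegative. Localization and Fatou's lemma therefore give, for every $a>0$,
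$$Y(\tau_{k,j})\leqslant\E\big[Y(\tau_{k+1})\vee(-a)\,\big|\,\cF_{\tau_{k,j}}\big].$$
Let $j\to\infty$. The left side tends to $Y(\tau_k)$. On $\{\tau\leqslant\rho_k<T\}$ this follows from (R2), since the control vanishes just after $\rho_k$. Elsewhere $\tau_{k,j}=\tau_k$ for large $j$. The right side converges by the backward martingale theorem. Letting $a\to\infty$, we get $Y(\tau_k)\leqslant\E[Y(\tau_{k+1})|\cF_{\tau_k}]$.

Consequently $Y(\tau)\leqslant\E[Y(\tau_k)|\cF_\tau]$ for all $k$. Since $\tau_k=T$ eventually, Fatou's lemma finishes the proof. $\qquad\Box$

\begin{mypro}\label{value}
Let (H1)--(H2) hold, and suppose that $V_0(x)>-\infty$ for all $x\in\cV_0$. There is an optional process $P^*=\Pi P^*\Pi\leqslant cI$ such that
\begin{equation}\label{val}
V_\tau(\xi)=\langle P^*(\tau)\xi,\xi\rangle
\end{equation}
for all stopping times $\tau\leqslant T$ and all $\xi\in L^2_{\cF_\tau}(\Omega;\R^n)$ with $\xi\in\cV(\tau)$. For every trajectory, the process (\ref{Y}) with $P=P^*$ is a c\`adl\`ag submartingale.
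\end{mypro}

\textit{Proof.} {\it Step 1: a fixed stopping time.} By scaling, $J(0,0;u)\geqslant0$ for all $u$. Applying this to controls supported on $(\tau,T]$ and on an event in $\cF_\tau$, we obtain $J_\tau(0;u)\geqslant0$. For $\varepsilon>0$, put
$$J^\varepsilon_\tau(\xi;u)=J_\tau(\xi;u)+\varepsilon\E\Big[\int_\tau^T|u|^2ds\,\Big|\,\cF_\tau\Big].$$
Then $\E J_\tau^\varepsilon(\mathbf{c}_i;\cdot)$ is uniformly convex and has a minimizer $u_i$. Variations may be multiplied by indicators of events in $\cF_\tau$, so the first-order condition holds conditionally on $\cF_\tau$.

For bounded $\xi$, the control $\sum_i\xi_iu_i$ satisfies the same conditional first-order condition. It therefore minimizes $J_\tau^\varepsilon(\xi;\cdot)$ a.s. Hence
$$\mathop{\rm ess\,inf}_uJ^\varepsilon_\tau(\xi;u)=\langle P^\varepsilon_\tau\xi,\xi\rangle$$
for a symmetric $\cF_\tau$-measurable matrix $P^\varepsilon_\tau$. This extends to square-integrable $\xi$ by restriction to $\{|\xi|\leqslant a\}$. The control $u=0$ gives $P_\tau^\varepsilon\leqslant cI$. As $\varepsilon$ decreases to zero along a sequence, $P^\varepsilon_\tau$ decreases, and exchanging the two infima gives
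\begin{equation}\label{lim}
V_\tau(\xi)=\lim_{\varepsilon\downarrow0}\langle P^\varepsilon_\tau\xi,\xi\rangle\in[-\infty,\infty).
\end{equation}

{\it Step 2: a fixed trajectory.} Put $Y_\tau=V_\tau(X(\tau))+\int_0^\tau\ell\,ds$. By pasting controls, the family $\{J_\tau(X(\tau);v)\}_v$ is closed under pairwise minima. Its essential infimum is thus a decreasing limit, and
$$\E Y_\tau=\inf\big\{J(0,x;u'):u'=u\mbox{ on }(0,\tau]\big\}\geqslant V_0(x)>-\infty.$$
For the same reason, $Y_\sigma\leqslant\E[Y_\tau|\cF_\sigma]$ when $\sigma\leqslant\tau$. If $\tau_j\downarrow\tau$, each $u'$ in the last infimum is the limit of $u1_{(0,\tau_j]}+u'1_{(\tau_j,T]}$. Hence $\E Y_{\tau_j}\downarrow\E Y_\tau$.

The submartingale $(Y_s)$ therefore has a c\`adl\`ag modification $Y(\cdot)$. We have $Y(\tau)=Y_\tau$ when $\tau$ takes finitely many values. For general $\tau$, take such times $\tau_j\downarrow\tau$. Then $Y(\tau_j)\to Y(\tau)$ in $L^1$, by backward submartingale convergence. So $Y_\tau\leqslant Y(\tau)$, and the two have equal expectations. Thus they coincide.

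{\it Step 3: the matrix process.} By Step 2, the limit (\ref{lim}) is finite at each vector $X_i(\tau)$ of Proposition \ref{span}. The increasing nonnegative forms $cI-P^\varepsilon_\tau$ are then bounded on the span $\cV(\tau)$. Hence $P_\tau:=\lim\Pi(\tau)P^\varepsilon_\tau\Pi(\tau)$ exists and represents $V_\tau$ on $\cV(\tau)$.

By Step 2 and polarization, there are c\`adl\`ag adapted processes $w_{ij}$ with $w_{ij}(\tau)=\langle P_\tau X_i(\tau),X_j(\tau)\rangle$ for all $\tau$. For a finite index set $\mathsf I$, let $\mathbb{X}_{\mathsf I}$ have columns $X_i$, $i\in\mathsf I$, and put $w_{\mathsf I}=(w_{ij})_{i,j\in\mathsf I}$. Enumerate these sets. Let $\mathsf I(s)$ be the first one whose columns form a basis of $\cV(s)$, and define
$$P^*(s)=\big(\mathbb{X}_{\mathsf I}(s)^\dagger\big)^\top w_{\mathsf I}(s)\,\mathbb{X}_{\mathsf I}(s)^\dagger,\qquad\mathsf I=\mathsf I(s),$$
with $P^*(s)=0$ if $\cV(s)=\{0\}$. This process is optional, and $P^*(\tau)=P_\tau$ for every $\tau$. The remaining assertions follow from the optional section theorem. $\qquad\Box$

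\begin{mythm}\label{finite}
Let (H1)--(H2) hold, and let $\cV_0\subset\R^n$ be any subspace. Then $V_0(x)>-\infty$ for all $x\in\cV_0$ if and only if there is a relaxed solution on $\cV$. In this case the value process $P^*$ in (\ref{val}) is a relaxed solution, and every relaxed solution satisfies $\Pi P\Pi\leqslant P^*$.

In particular, the cost on $[0,T]$ is convex in $u$ if and only if there is a relaxed solution on the subspaces reachable from $\cV_0=\{0\}$.
\end{mythm}

\textit{Proof.} Sufficiency is Proposition \ref{lower} with $\tau=0$. Applying that proposition to rational combinations of the $X_i$ gives $\Pi P\Pi\leqslant P^*$. The last assertion follows because convexity is equivalent to $V_0(0)>-\infty$. It remains to show that $P=P^*$ is a relaxed solution.

Property (R3) follows from (\ref{val}). For (R2), switch off the controls of the $X_i$ after $\rho_k$. The new trajectories span $\cV(\rho_k)$ at time $\rho_k$ and have the form $\Psi z_i$ just afterwards. By Proposition \ref{value} and polarization, $\langle P\Psi z_i,\Psi z_j\rangle$ is right-continuous at $\rho_k$.

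For (R1), define $P^+$ by (F2). Fix an inner interval $(\sigma,\rho]$. We work on one of the countably many $\cF_\sigma$-events $\{\sigma<\rho,\ \mathsf I(\sigma)=\mathsf I\}$. Let $\mathbb{X}$ be obtained from $\mathbb{X}_{\mathsf I}$ by switching off the controls after $\sigma$. On $(\sigma,\rho]$,
$$\mathbb{X}(s-)=\mathbb{X}^0(s):=\Psi(s)\Psi(\sigma)^{-1}\mathbb{X}(\sigma),$$
and the columns of this matrix form a basis of $\cV(s-)$. Thus $(\mathbb{X}^0)^\dagger$ is a continuous It\^o process. By Proposition \ref{value}, $w=\mathbb{X}^\top P\mathbb{X}$ is a special semimartingale. Moreover,
$$P=\big((\mathbb{X}^0)^\dagger\big)^\top w\,(\mathbb{X}^0)^\dagger\quad\mbox{on }[\sigma,\rho],$$
except at $\rho$ if $N$ jumps there. By (F1) and the product rule, $P$ has the decomposition in the first line of (\ref{Ric}), with $\Gamma=P^+-P_-$. This decomposition is unique, so those on different inner intervals agree.

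Let $\mathbb{X}'$ have as columns the trajectories with $x=0$ and $u=\mathbf{c}_i1_{(\sigma,T]}$, $1\leqslant i\leqslant m$. On $(\sigma,\rho]$, put
$$\mathbb{T}=\begin{pmatrix}\mathbb{X}_-&\mathbb{X}'_-\\0&I\end{pmatrix}.$$
This matrix extends continuously and injectively to $[\sigma,\rho]$, and its range is $\cV(s-)\times\R^m$. For each constant vector $a$, the process $\mathbb{T}a$ is the pair $(X_-,u)$ of a trajectory on this interval.

The process $Y$ of that trajectory is a submartingale. By (F1), its jump function $\gamma$ is a.s. $\pi(de)ds$-integrable. By polarization, $\mathbb{T}^\top(\hat F,G)^\top P^+(\hat F,G)\mathbb{T}$ is integrable. Since $\mathbb{T}^\dagger$ is pathwise bounded and $\mathbb{T}\mathbb{T}^\dagger={\rm diag}(\Pi_-,I)$, the matrix $(\hat F,G)^\top P^+(\hat F,G)$ is integrable too.

Formula (\ref{ito}) now applies. The predictable finite-variation part of a submartingale is nondecreasing, so $a^\top\mathbb{T}^\top d\mathbb{M}\,\mathbb{T}a\geqslant0$. This holds a.s. for all rational $a$ at once. Multiplying by $\mathbb{T}^\dagger$ and its transpose gives $d\mathbb{M}\geqslant0$.

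Take the Lebesgue decomposition $\Pi_-d\cA\,\Pi_-=\alpha\,ds+d\cA^{\rm s}$. Then
$$d\cA^{\rm s}\geqslant0,\qquad\begin{pmatrix}\alpha+\cM&\cL^\top\\ \cL&\cN\end{pmatrix}\geqslant0\quad\mbox{a.e.}$$
By Albert's lemma \cite{Albert}, the last inequality means that $\cN\geqslant0$, $\cR(\cL)\subset\cR(\cN)$ and $\cL^\top\cN^\dagger\cL\leqslant\alpha+\cM$. Hence
$$dK:=(\alpha+\cM-\cL^\top\cN^\dagger\cL)ds+d\cA^{\rm s}$$
is a finite nonnegative measure on the interval, and (\ref{Ric}) holds. $\qquad\Box$

\vspace{2mm}

From now on $\cV_0=\R^n$. We can now characterize closed-loop solvability.

\begin{mythm}\label{main}
Let (H1)--(H2) hold. A gain $\Theta\in\cQ[0,T]$ with flow $\Phi$ is optimal on $[0,T]$ if and only if there is a relaxed solution $P$ on $\cV$ such that
\begin{equation}\label{comp}
(\cL+\cN\Theta)\Phi_-=0\quad\mbox{a.e.},\qquad dK\,\Phi_-=0,\qquad\mathbb{P}\mbox{-a.s.},
\end{equation}
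and $\Phi^\top P\Phi$ is right-continuous and uniformly integrable over stopping times. In this case $V_0(x)=\langle P(0)x,x\rangle$, and one may take $P=P^*$.
\end{mythm}

\textit{Proof.} We first prove necessity. The value is finite, so $P=P^*$ is a relaxed solution. Along $X=\Phi x$, $u=\Theta X_-$, the c\`adl\`ag submartingale $Y$ satisfies $Y(0)=V_0(x)=\E Y(T)$. It is therefore a martingale on $[0,T]$. This gives the two properties of $\Phi^\top P\Phi$. It also forces both nonnegative terms in (\ref{sq}) to vanish. Thus $\cN\hat u=0$ and $dK\,X_-=0$. Since $\cN\cN^\dagger\cL=\cL$, taking $x=\mathbf{c}_1,\dots,\mathbf{c}_n$ gives (\ref{comp}).

For sufficiency, consider the same trajectory. By (\ref{sq}) and (\ref{comp}), $Y$ is a local martingale on every inner interval. Uniform integrability gives $\E Y(\sigma_{k,j})=\E Y(\rho_{k+1})$. Letting $j\to\infty$ and using right-continuity, we obtain $\E Y(\rho_k)=\E Y(\rho_{k+1})$. Letting $k\to\infty$ gives
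$$J(0,x;\Theta\Phi_-x)=\E Y(T)=\langle P(0)x,x\rangle.$$
By Proposition \ref{lower}, the right side is at most $V_0(x)$. $\qquad\Box$

\vspace{2mm}

Until the first singular jump, (\ref{comp}) says that $dK=0$ and $\cL+\cN\Theta=0$. The usual equation therefore holds up to that time. Afterwards $K$ may act in the directions which the flow has lost. In Example \ref{ex1}, $P^*=0$ on $[0,T)$ and $K$ is the point mass $H$ at $T$. The next example shows why Definition \ref{defrel} uses reachable subspaces and inner intervals.

\begin{myex}\label{ex2}
Let $n=m=1$, let $N$ be a Poisson process, and consider
$$dX=1_{\{s>T_1\}}u\,ds-1_{\{s\leqslant T_1\}}X_-dN,$$
$$J(0,x;u)=\E\Big[1_{\{T_1<T\}}\Big((T-T_1)\int_{T_1}^Tu^2ds-X(T)^2\Big)\Big].$$
Here $\cV(T_1)=\{0\}$. The Cauchy--Schwarz inequality gives $J\geqslant0$, so $\Theta=0$ is optimal. For $T_1<s<T$,
$$P^*(s)=\min_{y\in\R}\Big[\frac{T-T_1}{T-s}\,y^2-(1+y)^2\Big]=-\frac{T-T_1}{s-T_1}.$$
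By Theorem \ref{finite}, every relaxed solution tends to $-\infty$ as $s\downarrow T_1$. None is a semimartingale on $[0,T]$.
\end{myex}

We next determine the state equations for which the usual criterion is valid. The condition involves only the jump coefficients.

\textbf{(NC)} For $ds\,d\mathbb{P}$-a.e. $(s,\omega)$ and every $\theta\in\R^{m\times n}$,
$$\pi\big\{e:\det\big(I+F(s,e)+G(s,e)\theta\big)=0\big\}=0.$$

\begin{mythm}\label{sharp}
Fix a state equation satisfying (H1). The following are equivalent.

(i) Condition (NC) holds.

(ii) For all weights satisfying (H2), there is an optimal gain in $\cQ_b[0,T]$ if and only if the BSREJ has a regular solution.

(iii) For all weights satisfying (H2) with $\ell\geqslant0$ and $H\geqslant0$, the existence of an optimal gain in $\cQ_b[0,T]$ implies closed-loop solvability on every $[t,T]$, $t<T$.

Under (NC), if a regular solution exists, the optimal gains in $\cQ_b[0,T]$ are exactly
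\begin{equation}\label{affine}
\Theta=-\cN^\dagger\cL+(I-\cN^\dagger\cN)\theta,\qquad\theta\in\cQ_b[0,T].
\end{equation}
\end{mythm}

\textit{Proof.} Let $p(s,\omega,\theta)$ be the measure of the set in (NC). For any gain $\Theta$, the expected number of singular jump matrices on $[0,T]$ is
\begin{equation}\label{count}
\E\int_0^Tp(s,\Theta(s))ds.
\end{equation}

(i) $\Rightarrow$ (ii). By (\ref{count}), every flow $\Phi$ and its left limits are invertible. In particular $\cV\equiv\R^n$. Let $\Theta\in\cQ_b[0,T]$ be optimal and put $P=P^*$. By Theorem \ref{main}, $K=0$ and $\cL+\cN\Theta=0$. Hence $\cN^\dagger\cL=-\cN^\dagger\cN\Theta$ lies in $\cQ_b[0,T]$.

Along each optimal trajectory, $Y$ is a martingale. So $\Phi^\top P\Phi$, and with it $P$, is a semimartingale on all of $[0,T]$. The martingale property and (\ref{est}) also give
$$|\langle P(s)\Phi(s)x,\Phi(s)x\rangle|\leqslant c|\Phi(s)x|^2,\qquad x\in\R^n.$$
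Thus $P$ is bounded. Since the inner intervals cover $(0,T]$, it is a regular solution.

Conversely, given a regular solution, (\ref{ver}) shows that $-\cN^\dagger\cL$ is optimal. It also shows that a gain in $\cQ_b[0,T]$ is optimal exactly when $(\cL+\cN\Theta)\Phi_-=0$. Invertibility of $\Phi_-$ gives (\ref{affine}).

(ii) $\Rightarrow$ (iii). This follows from (\ref{ver}).

(iii) $\Rightarrow$ (i). Suppose that (NC) fails. We construct weights which violate (iii). The function $p$ is jointly measurable. By the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV}, there is a predictable $\Theta$ with $p(s,\Theta(s))>0$ on a set of positive measure. After truncation, we may assume that $\Theta$ is bounded.

By (\ref{count}), there is $t<T$ such that $\Omega_0=\{\det\Phi(t)=0\}$ has positive probability. On $(t,T]\times\Omega_0$, let $w$ be the first nonzero column of $I-\Phi_-\Phi_-^\dagger$, normalized to length one. Put $w=0$ elsewhere. Then $\kappa:=\mathbf{c}_1w^\top$ is a predictable $m\times n$ matrix with $\kappa\Phi_-=0$. Choose the bounded nonnegative weights given by
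$$H=0,\qquad\ell=\big|r(s)(u-\Theta X)-\kappa X\big|^2,\qquad r(s)=\Big[(T-s)\Big(1+\log\frac{T}{T-s}\Big)\Big]^{1/2}.$$
From time $0$, the gain $\Theta$ has zero cost. So it is optimal on $[0,T]$.

On $[t,T]$, use the gains $\Theta_\varepsilon=\Theta+r^{-1}\kappa1_{\{s\leqslant T-\varepsilon\}}$. We have
\begin{equation}\label{loglog}
\int_0^{T-\varepsilon}r^{-2}ds=\log\big(1+\log(T/\varepsilon)\big).
\end{equation}
By (\ref{est}), their cost from $(t,x)$ is
$$\E\int_{T-\varepsilon}^T|\kappa X|^2ds\leqslant c\,\varepsilon\big(1+\log(T/\varepsilon)\big)^c|x|^2\longrightarrow0.$$
Thus the infimum on $[t,T]$ is zero for every $x$.

If a gain $\Theta'$ with flow $\Phi'$ were optimal on $[t,T]$, then $[r(\Theta'-\Theta)-\kappa]\Phi'=0$ a.e. Consider the event that $\Omega_0$ occurs and $N$ has no jump in $(t,T]$. It has probability $\mathbb{P}(\Omega_0)\exp(-\lambda(T-t))>0$. On this event $\Phi'$ is invertible, so $|\Theta'-\Theta|=1/r$ a.e. By (\ref{loglog}), $\Theta'$ is not square integrable there. This is a contradiction, so (iii) fails. $\qquad\Box$

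\vspace{2mm}

Condition (NC) is easy to decide in two main cases.
\begin{itemize}
\item Suppose that $\pi(\{e_0\})>0$ and $G(\cdot,e_0)$ is not a.e. zero. Then (NC) fails. Where $I+F(e_0)$ is singular, take $\theta=0$. Where it is invertible and $G(e_0)v\neq0$, put $y=(I+F(e_0))^{-1}G(e_0)v$ and $\theta=-vy^\top/|y|^2$. Then $(I+F(e_0)+G(e_0)\theta)y=0$.
\item Suppose that $\pi$ has a Lebesgue density. Suppose also that $F,G$ extend, for a.e. $(s,\omega)$, to real-analytic functions of $e$ on a connected open set containing $\bE\cup\{0\}$, and vanish at $e=0$. Then (NC) holds, because the determinant is analytic in $e$ and equals one at $0$.
\end{itemize}

Under (NC), the parameter $\theta$ in (\ref{affine}) is free. In Theorem \ref{main}, the gain must also steer the flow so that $dK\,\Phi_-=0$. Our last theorem shows that this requirement can encode arbitrary polynomial equations. Take $T=2$, controls $u=(u_1,u_2)\in\R^2\times\R^n$, a finite set $\bE$ with counting measure $\pi$, and
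\begin{equation}\label{hard}\left\{
\begin{aligned}
&dX=u_2\,ds+\int_\bE\big[F(e)X_-+G_1(e)u_1\big]N(deds),\\
&Q=0,\quad S=0,\quad R=0,\quad H=1_{\Omega_1}\mathbf{c}_1\mathbf{c}_1^\top,\qquad\Omega_1:=\{T_1\leqslant1,\ T_2>2\}.
\end{aligned}\right.
\end{equation}
The matrices $F(e),G_1(e)$ are constant, so only $H$ is random. Write $\Theta_1,\Theta_2$ for the blocks of a gain corresponding to $u_1,u_2$.

\begin{mythm}\label{universal}
Let $\mathcal{S}$ be the set of real solutions of a finite system of polynomial equations with rational coefficients. One can construct, in polynomial time, a problem (\ref{hard}) with rational matrices which has the following properties.

(i) It has an open-loop optimal control at every $(0,x)$, and $P^*=0$ on $[0,2)$.

(ii) There is a set $\Sigma\subset\R^{2\times n}$, the image of $\mathcal{S}$ under an injective polynomial map, such that every optimal gain on $[0,2]$ satisfies $\Theta_1\in\Sigma$ a.e. on $(0,T_1\wedge1]$.

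(iii) Every bounded predictable $\Sigma$-valued process on $(0,T_1\wedge1]$ is the restriction of the block $\Theta_1$ of a bounded optimal gain.

Consequently, the problem is closed-loop solvable on $[0,2]$ if and only if $\mathcal{S}\neq\emptyset$. Deciding closed-loop solvability within the class (\ref{hard}) is NP-hard.
\end{mythm}

\textit{Proof.} {\it Step 1: encoding the equations.} Introduce a new variable for each intermediate product. The system becomes a list of affine equations and equations $z_iz_j=z_k$ in $z\in\R^d$. Its solution set $\mathcal{S}'$ is the graph of a polynomial map over $\mathcal{S}$.

Put $n=2d$, and denote the columns of $\theta\in\R^{2\times n}$ by $p_1,\dots,p_d,q_1,\dots,q_d$. We use equations of the form
\begin{equation}\label{det}
\det(\theta U+Z)=0,\qquad U\in\mathbb{Q}^{n\times2},\quad Z\in\mathbb{Q}^{2\times2}.
\end{equation}
First require $p_i$, $q_i$ and $p_i+q_i$ to be multiples of $(1,0)^\top$, $(0,1)^\top$ and $(1,1)^\top$, respectively. These conditions have the form (\ref{det}). They say exactly that $p_i=(z_i,0)^\top$ and $q_i=(0,z_i)^\top$ for some $z\in\R^d$.

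For such $\theta$, a suitable choice of $U,Z$ makes $\theta U+Z$ any prescribed $2\times2$ matrix of rational affine functions of $z$. An affine equation $a(z)=0$ and an equation $z_iz_j=z_k$ are expressed by
$$\det\begin{pmatrix}a(z)&0\\0&1\end{pmatrix}=0,\qquad\det\begin{pmatrix}z_i&z_k\\1&z_j\end{pmatrix}=0.$$
We obtain a finite list of equations (\ref{det}) whose solution set $\Sigma$ is an injective linear image of $\mathcal{S}'$.

If $\binom{U}{-Z}$ has rank less than two, then (\ref{det}) holds identically and we discard it. Assign a mark $e$ to each remaining equation. By Gaussian elimination, choose a rational $n\times(n+2)$ matrix $(I+F(e),G_1(e))$ whose kernel is the range of $\binom{U}{-Z}$. Then $I+F(e)+G_1(e)\theta$ is singular exactly when $(y,\theta y)=(Uh,-Zh)$ for some $y\neq0$ and some $h$. Because $\binom{U}{-Z}$ is injective, this is equivalent to $(\theta U+Z)h=0$ for some $h\neq0$. Therefore
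$$\Sigma=\big\{\theta:\det\big(I+F(e)+G_1(e)\theta\big)=0\mbox{ for all }e\in\bE\big\}.$$

{\it Step 2: proof of (i).} The cost is nonnegative. Starting at a stopping time $\tau$, on $\{\tau\leqslant2-\varepsilon\}$, use no control until $\tau'=\tau\vee1$. Afterwards take $u_1=0$ and $u_2=-X(\tau')/(2-\tau')$. On $\Omega_1$ there is no jump in $(1,2]$, so $X(2)=0$. The cost is zero, and (i) follows.

{\it Step 3: proof of (ii).} An optimal gain satisfies $\mathbf{c}_1^\top\Phi(2)=0$ on $\Omega_1$. On this event there is exactly one jump, so its jump matrix is singular. That matrix is $\cF_{T_1}$-measurable, and $\mathbb{P}(T_2>2\,|\,\cF_{T_1})>0$. Hence it is singular a.s. on $\{T_1\leqslant1\}$. By the compensation formula,
$$\E\int_0^{T_1\wedge1}\pi\big\{e:\det\big(I+F(e)+G_1(e)\Theta_1(s)\big)\neq0\big\}ds=0.$$
This proves (ii).

{\it Step 4: proof of (iii).} Extend the given $\Theta_1$ by zero, and put $\Theta_2=0$ on $[0,1]$. On $\{T_1\leqslant1\}$ the matrix $\Phi(1)$ is singular. Choose there an $\cF_1$-measurable unit vector $w$ with $w^\top\Phi(1)=0$ and $\langle w,\mathbf{c}_1\rangle\geqslant0$. The rotation in the plane of $w$ and $\mathbf{c}_1$ gives a bounded $\cF_1$-measurable skew-symmetric matrix $O$ with $\exp(O)w=\mathbf{c}_1$. Put $O=0$ on $\{T_1>1\}$, and set $\Theta_2=O$ on $(1,2]$. On $\Omega_1$,
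$$\mathbf{c}_1^\top\Phi(2)=\mathbf{c}_1^\top\exp(O)\Phi(1)=w^\top\Phi(1)=0.$$
So this gain has zero cost and is optimal.

Finally, Boolean satisfiability reduces to real polynomial feasibility: use the equations $z_i^2=z_i$ and one product equation for each three-literal clause. This gives NP-hardness. $\qquad\Box$

\section{Concluding remarks}

For bounded random coefficients and finite jump intensity, Theorem \ref{main} characterizes the optimal gains of Problem (SLQP) with no sign, convexity or invertibility assumption. For gains of essentially bounded energy, Theorem \ref{sharp} identifies the state equations for which the criterion of Li and Shi extends to all bounded random weights. Outside this class, a feedback can be optimal because a jump removes the states from which no optimal feedback exists. None of our counterexamples is uniformly convex, so they are consistent with \cite{ZDM,DWXZ}.

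As an existence test, Theorem \ref{main} still involves a search for a gain satisfying (\ref{comp}). Theorem \ref{universal} shows that this search remains NP-hard when the value process is known explicitly. The proofs use the finiteness of $\pi$ to construct the reachable subspaces and to decompose $P$. Jumps of infinite intensity, infinite horizons and differential games are not treated here.

\end{document}
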